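# A Delayed Query Method for Shortening First-Order Runs over Arbitrary Feasible Sets with Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract** Stationarity theorems for sparse discrete optimization do not say how many iterations are needed to reach the best value that first-order methods can reach. We answer this question when the data form an $m\times n$ Gaussian matrix $A$ of known law and cost is measured in products with $A$ and $A^\top$. The feasible set is arbitrary. Any method with $o(m)$ products, and at most $n/4$, can be replaced by one that uses $k$ gradients of $\frac12\|Ax\|^2$ and has the same output distribution. The expected increase in $\|Ax\|/\|x\|$ is at most $2\sin\frac{\pi}{4k+6}+o(1)$. This constant is the error of the Lanczos method on the sphere, and it is optimal for every $k$. With $2k$ products, the whole vector $Ax$ is reproduced with expected error $O(1/k)+o(1)$ relative to $\|x\|+\|Ax\|$, and this order is optimal. The shortened method need not be efficient in its other computations. As an application, we separate first-order values from the global minimum for sparse portfolios of independent assets with minimum transaction levels.

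**Keywords** Discrete constrained optimization · First-order methods · Oracle complexity · Gaussian data · Sparse portfolio selection

## 1 Introduction

We study two minimization problems with random data:

$$\begin{aligned}\min_x\quad&F(x,Ax)\\ \text{s.t.}\quad&\Phi(x,Ax)\le0,\\ &x\in\mathcal X,\end{aligned}\tag{1}$$

and

$$\begin{aligned}\min_x\quad&\|Ax\|+\phi(x)\\ \text{s.t.}\quad&x\in\mathcal X.\end{aligned}\tag{2}$$

The matrix $A\in\mathbb R^{m\times n}$ has independent $N(0,1/m)$ entries. The real functions $F,\Phi,\phi$ and the nonempty set $\mathcal X\subseteq\mathbb R^n$ are Borel and known. No convexity, separability or symmetry is assumed.

The motivating sets are those of Teng, Yang, Yu and Song [1]. Each variable lies in the union of $\{0\}$ and finitely many disjoint intervals, the number of nonzero variables is bounded or penalized, and there are further equalities and inequalities. Their main example is portfolio selection with minimum transaction levels, in which the risk is computed from an estimated covariance matrix.

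Such problems are NP-hard [2], so large instances are usually treated by local methods. Examples are penalty decomposition [3] and the augmented Lagrangian proximal alternating (ALPA) method [1], which builds on [4]. Their guarantees concern stationarity or local optimality, as do those of recent refinements [5]. With convex data, every feasible choice of intervals carries a local minimizer. These guarantees therefore leave open what value a first-order method can reach, and how many iterations that value requires.

For linear equations, Nemirovsky [6] determined the optimal rates. Lower bounds for randomized methods for eigenvalue and regression problems were proved in [7, 8]. The closest simulation theorem that we know is due to Chewi et al. [9]. On rotation-invariant matrices, it replaces $q$ adaptive products by a block Krylov method with about $q^2$ products.

For nonconvex random problems, the known thresholds concern particular models and classes of algorithms. Celentano, Montanari and Wu [10] treat first-order estimation with a fixed number of iterations. Incremental message passing was developed in [11, 12], and sharp limits for Lipschitz algorithms were obtained in [13, 14]. For dense submatrices, the greedy value found in [15] is optimal among online algorithms [16]. To our knowledge, no earlier result gives a rate of convergence to the best first-order value that is uniform over feasible sets.

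We obtain such a rate from a *delayed query* (DQ) method. It simulates a given long run, merges many of its queries into one, and uses each true answer to generate answers to later simulated queries. Put

$$\varepsilon_k=2\sin\frac{\pi}{4k+6}\le\frac{\pi}{2k+3}.$$

Let the long run use $q\le\min\{m,n\}/4$ products. For problem (2), the DQ method uses $k$ gradients and loses at most $\varepsilon_k+O(\sqrt{(q/m)\log(m/q)})$ in $\|Ax\|/\|x\|$, in expectation (Theorem 2). A loss of $\varepsilon_k$ is already unavoidable on the unit sphere (Theorem 3). Thus discrete constraints can change the value that first-order methods approach, but they cannot worsen the Lanczos bound on the rate of approach. Theorem 1 gives the optimal order $1/k$ for problem (1).

These results count products only. They make no claim about runs of length comparable to $m$, or about general polynomial-time algorithms.

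Section 2 defines the methods and describes what they observe. Section 3 constructs the DQ method, and Section 4 proves the rates and their optimality. Section 5 applies them to the portfolio problem of [1]. Section 6 concludes.

### 1.1 Notation and terminology

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $e_i$ is a coordinate vector, and $e$ is the vector of ones. The letter $C$ denotes absolute constants. A term $o_P(1)$ tends to zero in probability, uniformly over the methods considered.

A matrix $M$, possibly rectangular, is *causal* if $\|M\|\le1$ and $M_{ij}=0$ for $i>j$. Products of causal matrices are causal.

A vector or matrix is *standard* if its entries are independent $N(0,1/m)$ variables. We use the following classical facts; see [19].

- A 1-Lipschitz function of a standard array is within $\sqrt{2t/m}$ of its mean with probability at least $1-2e^{-t}$.
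- A standard $d_1\times d_2$ matrix has expected norm at most $(\sqrt{d_1}+\sqrt{d_2})/\sqrt m$. By Jensen's inequality, this remains true if a fixed set of entries is replaced by zeros.
- A $\chi_d$ variable has mean between $\sqrt d-1$ and $\sqrt d$.

## 2 First-order methods on Gaussian data

This section expresses a run in terms of independent Gaussian vectors. The conditioning argument is well known; see, for example, [8].

**Definition 1** A *method* draws a seed $\omega$ independent of $A$, makes adaptive queries, and returns a vector $x$. A *right query* $v$ is answered by $Av$, and a *left query* $u$ by $A^\top u$. Queries and output are Borel functions of the seed and the earlier answers. A *round* is a right query followed by a left query. A *method with $k$ gradients* requests only $k$ vectors of the form $A^\top Av$.

A method with $q$ products or $q$ gradients needs at most $q$ rounds. On the portfolio problem, ALPA uses one gradient per inner iteration, provided its step size is set from an a priori bound on $\|A\|$.

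**Remark 1** Suppose the data are $A\Sigma^{1/2}$ with a known $\Sigma\succ0$. This covers the sample covariance $\Sigma^{1/2}A^\top A\Sigma^{1/2}$ of $m+1$ independent normal observations. After the substitution $x\mapsto\Sigma^{1/2}x$, Theorems 1 and 2 hold with $\sqrt{x^\top\Sigma x}$ in place of $\|x\|$. The DQ method uses $\Sigma$, so we make no claim about recovering an unknown planted signal.

By orthogonalization, we may assume that the right queries are orthonormal, and likewise the left queries. They form the columns of matrices $V$ and $U$. At any time, let $P$ and $\Pi$ be the projectors onto the orthogonal complements of the earlier right and left queries, respectively. The *innovation* of a new right query $v$, or of a new left query $u$, is

$$h=\Pi Av+(I-\Pi)\xi,\qquad\text{respectively}\qquad g=PA^\top u+(I-P)\xi,$$

where $\xi$ is a fresh standard vector. A method can compute its innovations and use them in later queries. They form the columns of matrices $H$ and $G$.

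**Lemma 1** *Suppose that the order of right and left queries is determined by the seed.*

*(i) Each innovation is standard and independent of the seed and the earlier innovations. The answers received so far are functions of the seed and the innovations so far.*

*(ii) There is a standard matrix $N$ such that, whenever $x=V\beta$ and $\gamma=G^\top x$,*

$$Ax=H\beta+U\gamma-UN\beta.\tag{3}$$

*Proof* We claim that $A-\Pi AP$ is known at each time, and that $\Pi AP$ is conditionally distributed as $\Pi\tilde AP$ for a fresh standard $\tilde A$. A right query splits

$$\Pi AP=(\Pi Av)v^\top+\Pi A(P-vv^\top)$$

into conditionally independent parts. Its answer is $(A-\Pi AP)v+\Pi h$, and $h$ is conditionally standard. Left queries are symmetric. The claim and (i) follow by induction.

Summing the revealed parts gives

$$A=HV^\top+UG^\top-UNV^\top+\Pi AP.$$

Here $N_{ji}=\langle u_j,h_i\rangle$ if $u_j$ precedes $v_i$, and $N_{ji}=\langle v_i,g_j\rangle$ otherwise. These entries are coordinates of successive innovations along orthonormal vectors fixed by the past, so $N$ is standard. Since $Px=0$, (3) follows. ∎

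A method with $q<\min\{m,n\}$ rounds can be put in *normal form*. Its queries are then $v_1,u_1,\dots,v_q,u_q,v_{q+1}$, where the last query is added so that $x=V\beta$ for some $\beta$.

For a gradient method, we take $u_1,u_2,\dots$ to be the Gram–Schmidt vectors of $Av_1,Av_2,\dots$. The first $i$ gradients and the vectors $A^\top u_1,\dots,A^\top u_i$ are related by the Cholesky factor of $(v_j^\top A^\top Av_l)_{j,l\le i}$. Hence a gradient method can compute its innovations $g_i$.

**Lemma 2** *Consider a method in normal form with $1\le q\le m/4$ and $\|x\|=1$. Put $\beta=V^\top x$ and $\gamma=G^\top x$. There is a random variable $\Delta\ge\|N\|$ satisfying*

$$\mathbb P\big(\Delta>C\sqrt{(q+t)/m}\big)\le e^{-t}\qquad(t\ge0),\tag{4}$$

*such that:*

*(i) $\|\gamma\|\le1+\|Ax\|+\Delta$;*

*(ii) some causal $(q+1)\times q$ matrix $T$ satisfies $\|\beta+T\gamma\|\le\|Ax\|+\Delta$;*

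*(iii) for a gradient method, $\|Ax\|$ is within $\Delta$ of $\big\|x+\sum_{i\le q}\langle g_i,x\rangle v_i\big\|$.*

*Proof* Let $o_i$ be the normalized component of $h_i$ orthogonal to all $h_j,u_j$ with $j<i$, and let $O=[o_1,\dots,o_{q+1}]$. Set

$$\Delta=\|N\|+(\|H\|-1)_++\|O^\top H-I\|.$$

The matrix $O^\top H$ is upper triangular, with independent $N(0,1/m)$ entries above the diagonal. Given the past, each diagonal entry is distributed as $\chi_d/\sqrt m$ with $m-2q\le d\le m$. The facts in Subsection 1.1 and a union bound give (4).

Statement (i) follows from (3). The matrix $T=O^\top U$ is causal, and multiplying (3) by $O^\top$ gives (ii).

For a gradient method, $u_i=o_i$ for $i\le q$, and the range of $O$ contains that of $H$. Therefore

$$\|H\beta+U\gamma\|=\|O^\top H\beta+(\gamma,0)\|,$$

which gives (iii). ∎

## 3 Delayed Query Method

The construction rests on the fact that every vector is almost fixed by a causal matrix of small rank. Causality will allow the simulation to run in order, and the rank will be the number of true queries.

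We need one classical identity. With the convention $w_{k+1}=0$,

$$\min\Big\{\sum_{r=0}^k(w_r-w_{r+1})^2:\ \sum_{r=0}^kw_r^2=1\Big\}=\varepsilon_k^2.\tag{5}$$

Indeed, $w_r\propto\cos\frac{(2r+1)\pi}{4k+6}$ is an eigenvector of this tridiagonal form with eigenvalue $\varepsilon_k^2$. Its entries are positive, so that eigenvalue is the smallest.

**Lemma 3** *Let $b\in\mathbb R^d$ be a unit vector and $k\ge1$. Among the causal $d\times d$ matrices $M$ of rank at most $k$,*

*(i) one satisfies $\|Mb-b\|\le\varepsilon_k$;*

*(ii) one satisfies $b^\top Mb=\cos\frac{\pi}{k+2}$.*

*Proof* Cut $[0,1)$ into consecutive intervals $E_1,\dots,E_d$ of lengths $b_i^2$. Define $J:\mathbb R^d\to L^2[0,1)$ by $Je_i=\mathbf 1_{E_i}/b_i$, with $Je_i=0$ if $b_i=0$. Then $\|J\|\le1$, $Jb=\mathbf 1$ and $J^*\mathbf 1=b$.

Take positive weights with $\sum_{r=0}^kw_r^2=1$. Cut $[0,1)$ again into consecutive intervals $I_0,\dots,I_k$ of lengths $w_r^2$, and put $f_r=\mathbf 1_{I_r}/w_r$. Define

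$$Sf=\sum_{r=1}^k\langle f_r,f\rangle f_{r-1},\qquad M=J^*SJ.$$

Then $\|M\|\le1$ and $M$ has rank at most $k$. If $M_{ij}\ne0$, then for some $r$ the interval $E_i$ meets $I_{r-1}$ and $E_j$ meets $I_r$. This forces $i\le j$, so $M$ is causal.

Since $\mathbf 1=\sum_rw_rf_r$, we have

$$Mb-b=J^*\sum_{r=0}^k(w_{r+1}-w_r)f_r,\qquad b^\top Mb=\sum_{r=0}^{k-1}w_rw_{r+1}.$$

The minimizer in (5) gives (i). The weights $w_r\propto\sin\frac{(r+1)\pi}{k+2}$ give (ii). ∎

The constant in (ii) is the numerical radius of the finite shift, familiar from Haagerup and de la Harpe [18].

Let $M$ be causal of rank $s$. Apply Gram–Schmidt to its columns from left to right. Call the indices $i_1<\dots<i_s$ at which a new vector appears the *pivots*. Let $B$ collect the resulting orthonormal vectors, and put $D=M^\top B$. Then

$$M=BD^\top,\quad B^\top B=I,\quad\|D\|\le1,\quad B_{ir}=0\ \ (i>i_r),\quad D_{ir}=0\ \ (i<i_r).\tag{6}$$

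We shall apply Lemma 3 to the coefficients of the output, which are unknown until the run ends. The DQ method samples approximations to them in advance, and then steers the simulation by means of the following result.

**Lemma 4 (Talagrand [17])** *Let $\mu$ be the law of a standard vector in $\mathbb R^d$, and let $\nu$ have finite relative entropy $\mathrm{KL}(\nu\|\mu)$. There is a map $\mathcal K_\nu$ carrying $\mu$ to $\nu$, whose $j$th coordinate depends only on the first $j$ coordinates, such that*

$$\int\|\mathcal K_\nu(y)-y\|^2\,d\mu(y)\le\frac2m\,\mathrm{KL}(\nu\|\mu).$$

Here $\mathcal K_\nu$ is the Knothe–Rosenblatt map, built from successive conditional quantile functions. The bound is Talagrand's one-dimensional inequality, summed by the chain rule. The map is jointly measurable when $\nu$ depends measurably on a parameter.

From now on, fix a method $\mathcal M$ with $q$ rounds in normal form, where $1\le q\le\min\{m,n\}/4$. Fix also an event $\mathcal S$, determined by $(A,\omega)$, of probability $p>0$. It may be the sure event or the event that $\mathcal M$ succeeds.

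All estimates are homogeneous in $x$. We therefore compute $\beta=V^\top x$ and $\gamma=G^\top x$ with $x$ scaled to unit length, using $v_1$ if $x=0$. Let

$$Y=(h_1,g_1,\dots,h_q,g_q,h_{q+1}),\qquad\eta=\sqrt{q/m}.$$

The DQ method faces its own standard matrix $A'$. Primes mark the quantities belonging to its true queries.

### 3.1 Delayed query method for problem (1)

Let $\bar\beta$ and $\bar\gamma$ be nearest points to $\beta$ and $\gamma/\|\gamma\|$ in fixed minimal $\eta$-nets of the unit spheres. If $\gamma=0$, take any fixed $\bar\gamma$. Call $\lambda=(\bar\beta,\bar\gamma)$ the *label* of the run.

**DQ method for (1):**

(1) Draw $(\omega,\lambda)$ from its law given $\mathcal S$. Let $\nu$ be the law of $Y$ given $\omega$, $\lambda$ and $\mathcal S$.

(2) Take $M_1$ from Lemma 3(ii) for $\bar\beta$, and $M_2$ from Lemma 3(i) for $\bar\gamma$. Factor $M_l=B_lD_l^\top$ as in (6).

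(3) Draw standard matrices $\Xi_1,\Xi_2$. In terms of the innovations $H',G'$ still to be observed, define

$$H^0=H'D_1^\top+\Xi_1(I-D_1D_1^\top)^{1/2},\qquad G^0=G'D_2^\top+\Xi_2(I-D_2D_2^\top)^{1/2}.\tag{7}$$

Interleave their columns to form $Y^0$, and let $Y=\mathcal K_\nu(Y^0)$.

(4) Run $\mathcal M$ with seed $\omega$ and innovations $Y$. For $i=1,\dots,q+1$:

- (4.1) Compute $v_i$. If $i$ is the $r$th pivot of $M_1$, make the true right query $VB_1e_r$. Then compute $h_i^0$ and $h_i$.
- (4.2) If $i\le q$, compute $u_i$. If $i$ is the $r$th pivot of $M_2$, make the true left query $UB_2e_r$. Then compute $g_i^0$ and $g_i$.

(5) Return the output of $\mathcal M$.

By (6), each true query involves only simulated queries already made, and each column in (7) involves only true innovations already observed. The map $\mathcal K_\nu$ respects the same order. Thus step (4) is well defined. The true queries of each kind are orthonormal, and there are at most $k$ of each kind.

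### 3.2 Delayed query method for problem (2)

Here $\bar\beta$ is as before. If $\|\gamma\|\le2$, let $\bar\gamma$ be a nearest point to $\gamma$ in a minimal $\eta$-net of the ball of radius 2. Let $T_\lambda$ be a causal matrix minimizing $\|\bar\beta+T\bar\gamma\|$. If $\|\gamma\|>2$, let $\bar\gamma$ be a special symbol and set $T_\lambda=0$.

**DQ method for (2):** Follow steps (1)–(5) with these changes.

(2′) Set $M_1=0$, so that $H^0=\Xi_1$. Set $M_2=M_0T_\lambda$, where $M_0$ is given by Lemma 3(i) for $\bar\beta$.

(4.2′) At the $r$th pivot of $M_2$, request the gradient at $v_r'=VB_2e_r$, and use its innovation as $g_r'$.

The matrix $M_2$ is causal of rank at most $k$, and $v_i$ precedes $g_i$. Hence this method is also well defined, and it uses at most $k$ gradients.

## 4 Convergence Analysis

We first show that the simulated run has the correct law and is close to the one suggested by the true answers. Put

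$$\delta=\sqrt{\frac{q\log(m/q)+\log(1/p)}{m}}.$$

**Lemma 5** *Either DQ method can be coupled with a run of $\mathcal M$ on $A$, conditioned on $\mathcal S$, so that this run has the simulated seed, label and innovations. In particular, both runs return the same $x$. With $\|x\|=1$,*

$$\mathbb E\Delta+\mathbb E\|Y-Y^0\|+\mathbb E\|B_2G'^\top x-M_2\gamma\|\le C\delta.\tag{8}$$

*Proof* Given $(\omega,\lambda)$, Lemma 1 shows that the true innovations and $\Xi_1,\Xi_2$ are independent and standard. By (7), $Y^0$ is standard, so $Y$ has law $\nu$. Thus $(\omega,\lambda,Y)$ is distributed as in a run of $\mathcal M$ conditioned on $\mathcal S$. Draw $A$ from its conditional law given these variables and $\mathcal S$. This defines the coupling.

Conditioning multiplies the probability in (4) by at most $1/p$. Hence $\mathbb E\Delta\le C\delta$.

Let $\mathcal N$ be the set of labels. The volume bound for nets gives $\log|\mathcal N|\le Cq\log(m/q)$. Before conditioning, $Y$ is independent of $\omega$ and has the standard law $\mu$. The conditioned law of $(\omega,\lambda,Y)$ therefore has density at most $|\mathcal N|/p$ with respect to

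$$\mathrm{law}(\omega)\otimes\mathrm{uniform}(\mathcal N)\otimes\mu.$$

The chain rule gives $\mathbb E\,\mathrm{KL}(\nu\|\mu)\le\log(|\mathcal N|/p)$. By Lemma 4, $\mathbb E\|Y-Y^0\|\le C\delta$.

Finally, let $W=G'-G^0D_2$. Given $(\omega,\lambda)$, the pair $(W,Y^0)$ is jointly Gaussian, and (7) shows that its two parts are uncorrelated. The rows of $W$ are independent, with covariance $(I-D_2^\top D_2)/m$. Since $x$ is a function of $(\omega,\lambda,Y^0)$, we get $\mathbb E\|W^\top x\|^2\le q/m$. The identity

$$B_2G'^\top x-M_2\gamma=B_2W^\top x+M_2(G^0-G)^\top x$$

completes the proof. ∎

In the next two theorems, $0/0$ is read as $0$.

**Theorem 1** *Let $\mathcal M$ have $q$ rounds, with $1\le q\le\min\{m,n\}/4$. Let $\mathcal S$ have probability $p>0$, and let $k\ge1$. The DQ method for (1) uses at most $k$ products with $A'$ and $k$ with $A'^\top$. In the coupling of Lemma 5, it returns the same $x$ as $\mathcal M$ conditioned on $\mathcal S$, and*

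$$\mathbb E\,\frac{\|A'x-Ax\|}{\|x\|+\|Ax\|}\le\frac{3\pi}{2k+3}+C\delta.$$

*Proof* Take $\|x\|=1$. For the analysis only, append to the true run a right query along the part of $x$ orthogonal to its earlier right queries. If that part is zero, use any new direction. Let $h_*$ be the innovation of this query. For $b\in\mathbb R^{q+1}$, set

$$Z(b)=H'B_1^\top b+\|(I-B_1B_1^\top)b\|\,h_*-H^0b.$$

Apply (3) to both runs and subtract. This gives

$$\|A'x-Ax\|\le\|Z(\beta)\|+\|(M_2-I)\gamma\|+\zeta,$$

where

$$\zeta=\|H-H^0\|+\|B_2G'^\top x-M_2\gamma\|+\|N\|+\|N'\|.$$

By (8) and Lemma 1, $\mathbb E\zeta\le C\delta$.

Given the label, $H'$, $h_*$ and $\Xi_1$ are independent and standard. By (7),

$$\mathbb E\big[\|Z(\bar\beta)\|^2\,\big|\,\lambda\big]=2-2\langle B_1^\top\bar\beta,D_1^\top\bar\beta\rangle=2-2\cos\frac{\pi}{k+2}\le\Big(\frac{\pi}{k+2}\Big)^2.$$

Moreover,

$$\|Z(\beta)-Z(\bar\beta)\|\le\eta\,(\|H'\|+\|h_*\|+\|H^0\|),$$

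and the right side has expectation at most $C\eta$.

By Lemmas 3(i) and 2(i),

$$\|(M_2-I)\gamma\|\le(\varepsilon_k+2\eta)(1+\|Ax\|+\Delta).$$

Divide by $1+\|Ax\|$ and take expectations. The result is at most $\pi/(k+2)+\varepsilon_k+C\delta$, which proves the theorem. ∎

For problem (2), only the length of $Ax$ matters. Gradients then suffice, and we obtain the exact constant.

**Theorem 2** *Let $\mathcal M$, $q$, $\mathcal S$ and $k$ be as in Theorem 1. The DQ method for (2) uses at most $k$ gradients. In the coupling of Lemma 5, it returns the same $x$ as $\mathcal M$ conditioned on $\mathcal S$, and*

$$\mathbb E\,\frac{(\|A'x\|-\|Ax\|)_+}{\|x\|}\le2\sin\frac{\pi}{4k+6}+C\delta.$$

*Proof* Take $\|x\|=1$. We first show that

$$\|\beta+T_\lambda\gamma\|\le\|Ax\|+\Delta+4\eta.\tag{9}$$

If $\|\gamma\|\le2$, then for each causal $T$ the numbers $\|\beta+T\gamma\|$ and $\|\bar\beta+T\bar\gamma\|$ differ by at most $2\eta$. So (9) follows from Lemma 2(ii) and the choice of $T_\lambda$. If $\|\gamma\|>2$, the left side of (9) equals 1, and Lemma 2(i) gives the claim.

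Since $\beta+M_2\gamma=M_0(\beta+T_\lambda\gamma)+(I-M_0)\beta$, we obtain

$$\|\beta+M_2\gamma\|\le\|Ax\|+\Delta+\varepsilon_k+6\eta.$$

The true run is a gradient method whose queries are the columns of $VB_2$. There are at most $\min\{k,q\}$ of them. Apply Lemma 2(iii) to this run, conditionally on its seed, and use $x=V\beta$:

$$\|A'x\|\le\|\beta+B_2G'^\top x\|+\Delta',\qquad\mathbb E\Delta'\le C\eta.$$

If there is no true query, this bound holds because $A'x$ is standard. Combining the last two displays with (8) proves the theorem. ∎

**Remark 2** Sampling the label and evaluating $\mathcal K_\nu$ may be expensive. Both can be omitted when $\mathcal M$ is a gradient method whose coefficient vector $\beta$ is close to a known unit vector $\bar\beta$. Take $p=1$, $Y=Y^0$ and $T_\lambda\gamma=(\gamma,0)$. The DQ method then adds only polynomially many linear algebra operations to the cost of $\mathcal M$. With Lemma 2(iii) in place of (9), the same proof bounds the loss by $\varepsilon_k+2\,\mathbb E\|\beta-\bar\beta\|+C\eta$.

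We now state the consequences for the two optimization problems.

**Corollary 1** *Let $k\ge1$ and $1\le q\le\min\{m,n\}/4$.*

*(i) Let $F$ and $\Phi$ be 1-Lipschitz in their second argument. Suppose that, with probability $p>0$, a method with $q$ rounds returns a feasible point of (1) with value at most $F_0$ and $\|x\|+\|Ax\|\le\rho$. Then some method with $2k$ products returns a point of $\mathcal X$ almost surely, and both $\mathbb E(F-F_0)_+$ and $\mathbb E\Phi_+$ are at most $\rho\big(\frac{3\pi}{2k+3}+C\delta\big)$.*

*(ii) Let $\mathcal X$ lie in the unit ball and let $\phi$ be bounded. Let $\mathrm{val}_k$ be the infimum of the expected objective of (2) over methods with $k$ gradients and feasible output. For $t>0$, every method with $q$ rounds and feasible output satisfies, with probability at least $1-e^{-t}$,*

$$\|Ax\|+\phi(x)\ge\mathrm{val}_k-\varepsilon_k-C\sqrt{\frac{q\log(m/q)+t}{m}}.$$

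*Proof* For (i), apply Theorem 1 to the stated event. For (ii), suppose that the inequality fails on an event of probability greater than $e^{-t}$. Theorem 2, applied to that event, gives a method with $k$ gradients whose expected objective is below $\mathrm{val}_k$. This is impossible. ∎

By a union bound, (ii) also limits the best of $e^{o(m)}$ independent restarts, each of length $o(m)$. We next show that the rates cannot be improved.

**Theorem 3** *Fix $k$ and let $m=n\to\infty$. Every method with $k$ rounds that returns a unit vector has $\|Ax\|\ge\varepsilon_k-o_P(1)$. A method with $k$ gradients attains $\varepsilon_k+o_P(1)$. Consequently, the first term in Theorem 2 cannot be decreased for any $k$, and the first term in Theorem 1 cannot be decreased below $\varepsilon_{2k}$.*

*Proof* We have $\gamma=G^\top V\beta$. The entries $\langle g_j,v_i\rangle$ with $i\le j$ are $o_P(1)$, and $\|G\|\le1+o_P(1)$ because $n=m$. Thus, for $T$ as in Lemma 2(ii), the matrix $-TG^\top V$ is within $o_P(1)$ of a strictly upper triangular contraction $S$ of order $k+1$. It follows that

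$$\|Ax\|\ge\|\beta-S\beta\|-o_P(1).$$

Let $D=(I-S^\top S)^{1/2}$. Since $S^{k+1}=0$, telescoping gives $\|y\|^2=\sum_{r=0}^k\|DS^ry\|^2$ for every $y$. Put $w_r=\|DS^r\beta\|$. Then $\sum_rw_r^2=1$ and $w_{k+1}=0$, so (5) gives

$$\|\beta-S\beta\|^2\ge\sum_{r=0}^k(w_r-w_{r+1})^2\ge\varepsilon_k^2.$$

For the upper bound, start from a fixed $v_1$ and take $v_{i+1}=-Pg_i/\|Pg_i\|$. Up to signs, this is the Lanczos basis. The vectors $v_1,g_1,\dots,g_k$ are orthonormal up to $o_P(1)$, so $v_{i+1}=-g_i+o_P(1)$. Return $x=\sum_{r=0}^kw_rv_{r+1}$, with $w$ the minimizer in (5). Lemma 2(iii) gives $\|Ax\|=\varepsilon_k+o_P(1)$.

Finally, let $\mathcal M$ be this method with $q$ gradients. Under any coupling with equal outputs, a method with $k$ rounds has

$$\|A'x\|-\|Ax\|\ge\varepsilon_k-\varepsilon_q-o_P(1).$$

A method with $2k$ products has at most $2k$ rounds. Letting $m\to\infty$ and then $q\to\infty$ proves the last assertion. ∎

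## 5 Application to sparse portfolio selection

This section uses Theorem 2 twice: to extend a lower bound from short runs to long ones, and to shorten a greedy method. With the transaction level scaled by $K$, the portfolio problem of [1] is

$$\begin{aligned}\min_x\quad&x^\top Qx\\ \text{s.t.}\quad&e^\top x=1,\quad R^\top x\ge r_0,\quad\|x\|_0\le K,\\ &x_j\in[-1,-\ell/K]\cup\{0\}\cup[\ell/K,1],\quad j=1,\dots,n.\end{aligned}\tag{10}$$

**Assumption 1** *The matrix $Q=A^\top A$ is the sample covariance of independent assets of unit variance. The level $\ell\in(0,1]$ is fixed. The data $R,r_0$ are deterministic, and $R_j\ge r_0$ for at least $\kappa n$ assets, with $\kappa>0$ fixed. Finally,*

$$K\to\infty,\qquad L:=\log(n/K)\to\infty,\qquad KL/m\to\alpha\in(0,\infty).$$

It follows that $K=o(m)$ and $m=o(n)$. Write $\sigma(x)=\sqrt{Kx^\top Qx}$ for the scaled risk. Let $z(t)\in(0,1]$ solve $z-1-\log z=t$, and put

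$$a=\sqrt{2\alpha},\qquad\psi(t)=\frac{\ell}{2a}\big(1-z(4\alpha t/\ell)\big).$$

Then $\psi$ is strictly increasing, $\psi(0)=0$, and $(\psi^2)'=\ell-2a\psi$.

**Theorem 4** *Under Assumption 1, the following statements hold.*

*(i) The minimum of $\sigma$ over the feasible set of (10) tends to $\sqrt{z(2\alpha)}$ in probability.*

*(ii) There is $c_1=c_1(\alpha,\ell)>0$ such that, for each fixed $k$, every method with $k$ gradients and feasible output has $\sigma(x)\ge\psi(1)+c_1/(k+1)-o_P(1)$.*

*(iii) For each $\epsilon>0$ there is $c>0$ such that, for large $m$, a method with at most $cm$ rounds returns a feasible point with $\sigma(x)\le\psi(1)-\epsilon$ with probability at most $e^{-cm}$.*

*(iv) If $\ell=1$, then for each fixed $k$ some method with $k$ gradients and feasible output has $\mathbb E\sigma(x)\le\psi(1)+\varepsilon_k+o(1)$.*

*Proof* Choose $K$ disjoint pools, each containing $n_0=\lfloor\kappa n/K\rfloor$ assets with $R_j\ge r_0$. Giving weight $1/K$ to one asset from each pool produces a feasible portfolio. Note that $K\log n_0/m\to\alpha$.

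**(i)** Put $I(v)=(v-1-\log v)/2$. For $v<1$, the probability that $\chi_m^2\le mv$ is at most $e^{-mI(v)}$ and equals $e^{-mI(v)+o(m)}$.

The lower bound is the usual restricted eigenvalue estimate; compare [20]. There are at most $e^{\alpha m+o(m)}$ supports of size $K$. A net of fixed accuracy for the unit vectors on one support has $e^{o(m)}$ points. All $K$-column submatrices of $A$ have norm bounded in terms of $\alpha$, except with exponentially small probability. Since $I(v)>\alpha$ for $v<z(2\alpha)$, a union bound gives, for each such $v$,

$$\|Ax\|^2\ge v\|x\|^2\quad\text{whenever }\|x\|_0\le K,\tag{11}$$

except with exponentially small probability. Every feasible point has $K\|x\|^2\ge1$, which proves the lower bound.

Now fix $v\in(z(2\alpha),1)$. Let $X$ count the $n_0^K$ pool portfolios with $\sigma^2\le v$. Consider two pool portfolios sharing $\rho K$ assets. Put $s=2-\rho$, $\theta_0=1/v-1$ and $\theta=s\theta_0/2$. By Chernoff's bound, the probability that both are counted is at most

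$$e^{m\theta v}\big[(1+\theta)^2-\rho^2\theta^2\big]^{-m/2}.$$

Since $s(1+\rho)\ge2$ and $1\le s\le2$,

$$(1+\theta)^2-\rho^2\theta^2\ge1+s\theta_0+\tfrac12s(s-1)\theta_0^2\ge(1+\theta_0)^s.$$

So this probability is at most $e^{-m(2-\rho)I(v)}$. As $I(v)<\alpha$,

$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le\sum_{j=0}^K\binom Kj n_0^{-j}e^{mI(v)j/K+o(m)}\le e^{o(m)}.$$

Thus $\mathbb P(X>0)\ge e^{-o(m)}$. The minimum of $\sigma$ over pool portfolios is 1-Lipschitz in $A$. By concentration, it is at most $\sqrt v+o_P(1)$.

**(ii)** Put $\tilde x=\sqrt Kx$. By (11), there is a constant $\Lambda$ such that $\|\tilde x\|>\Lambda$ implies $\sigma(x)>\psi(2)$, except with exponentially small probability. We shall choose $c_1\le\psi(2)-\psi(1)$, so it suffices to consider outcomes with $\|\tilde x\|\le\Lambda$.

Let $J_0=\emptyset$, $J_{k+1}=\{1,\dots,n\}$, and

$$J_r=\Big\{j:\sum_{i\le r}(v_i)_j^2>\frac1{K\sqrt L}\Big\}\qquad(1\le r\le k).$$

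Let $x^r$ be the restriction of $\tilde x$ to $J_r\setminus J_{r-1}$, and put $\tau_r=\|x^r\|_1/\sqrt K\le\Lambda$. The constraints give $\sum_r\tau_r\ge1$ and $\|x^r\|^2\ge\ell\tau_r$. We need three estimates.

(a) If $i<r$, then $|\langle v_i,x^r\rangle|\le\Lambda L^{-1/4}$, because $x^r$ vanishes on $J_i$.

(b) If $r\le i\le k$, then $|\langle g_i,x^r\rangle|\le\Lambda\|(g_i)_{J_i}\|=o_P(1)$. Indeed, $J_i$ is determined before $g_i$, and $|J_i|\le kK\sqrt L=o(m)$.

(c) We have $\|G^\top x^r\|\le a\tau_r+o_P(1)$. To see this, split the rows $G_j$ of $G$ at the norm $\vartheta=\sqrt{(2L+\sqrt L)/m}$. The smaller rows contribute at most $\vartheta\sqrt K\tau_r=(a+o(1))\tau_r$. For the larger rows, use Cauchy–Schwarz and the $\chi_k^2$ tail:

$$\mathbb E\sum_j\|G_j\|^2\,\mathbf 1\{\|G_j\|>\vartheta\}=O_k\Big(\frac KmL^{k/2}e^{-\sqrt L/2}\Big)\to0.$$

Define $y_0=0$ and

$$y_r=y_{r-1}+\sum_{i<r}\langle g_i,x^r\rangle v_i+x^r\qquad(1\le r\le k+1).$$

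By (b) and Lemma 2(iii), $\sigma(x)=\|y_{k+1}\|+o_P(1)$. By (a), (c) and the disjointness of the supports, the inner product of $x^r$ with $y_r-x^r$ is $o_P(1)$. Using (c) again, induction gives $\|y_r\|\ge s_r-o_P(1)$, where

$$s_0=0,\qquad s_r^2=(s_{r-1}-a\tau_r)_+^2+\ell\tau_r.$$

It remains to bound this recursion. Let $\varphi=\psi/(\ell-2a\psi)$. Differentiation gives, for $t>0$,

$$\varphi'=\frac{\ell}{2\psi(\ell-2a\psi)}\ge\frac{4a}{\ell},\qquad\sqrt{\ell(\varphi^2)'}=(\varphi\psi)'+a\varphi.$$

Put $t_r=\tau_1+\dots+\tau_r$. Two applications of Cauchy–Schwarz give

$$\varphi(t_r)s_r\ge\varphi(t_{r-1})(s_{r-1}-a\tau_r)+\int_{t_{r-1}}^{t_r}\sqrt{\ell(\varphi^2)'}\,dt.$$

Therefore

$$\varphi(t_r)\big(s_r-\psi(t_r)\big)\ge\varphi(t_{r-1})\big(s_{r-1}-\psi(t_{r-1})\big)+\frac{2a^2}{\ell}\tau_r^2.$$

Sum over $r$ and write $t=t_{k+1}\ge1$. Then

$$s_{k+1}\ge\psi(t)+\frac{2a^2t^2}{\ell(k+1)\varphi(t)}.$$

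Treating $t\le2$ and $t>2$ separately proves (ii), with

$$c_1=\min\Big\{\psi(2)-\psi(1),\ \frac{2a^2}{\ell\varphi(2)}\Big\}.$$

**(iii)** Pad the method to $q=\lfloor cm\rfloor$ rounds. Let $\mathcal S$ be the event that its output is feasible, $\sigma(x)\le\psi(1)-\epsilon$ and $\sqrt K\|x\|\le\Lambda$. Choose $k$ large and then $c$ small, so that $\Lambda(\varepsilon_k+C\delta)\le\epsilon/2$ whenever $p\ge e^{-2cm}$.

If $\mathbb P(\mathcal S)\ge e^{-2cm}$, Theorem 2 gives a method with $k$ gradients, feasible output and $\mathbb E\sigma\le\psi(1)-\epsilon/2$. For large $m$, this contradicts (ii). Outputs with $\sqrt K\|x\|>\Lambda$ are covered by (11). Decreasing $c$ if necessary proves (iii).

**(iv)** We use a greedy rule of the kind analyzed in [15, 21]. Start at $x=0$. At step $j$, give weight $1/K$ to the asset of pool $j$ with the smallest entry of $Qx$, breaking ties by index. This takes at most $K$ gradients.

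Let $q_j$ be the value of $\sigma^2$ after step $j$. The columns of pool $j$ are independent of the current vector $Ax$. Hence, for $j\ge2$,

$$q_j=\Big(\sqrt{q_{j-1}}-\frac{a_j}K\Big)^2+\frac{\xi_j}K.$$

Here $m\xi_j\sim\chi_{m-1}^2$, and $a_j$ is $\sqrt{K/m}$ times the maximum of $n_0$ independent $N(0,1)$ variables. Thus $a_j\to a$ and $\xi_j\to1$ in $L^2$, uniformly in $j$. Also $q_1=o_P(1)$.

Gronwall's inequality bounds $\max_jq_j$ in probability. Therefore

$$q_j=\frac1K\sum_{i<j}\big(1-2a\sqrt{q_i}\big)+o_P(1)\qquad\text{uniformly in }j.$$

Every limit of the interpolated paths solves $y'=1-2a\sqrt y$ with $y(0)=0$. The right side is nonincreasing in $y$, so the solution is unique and equals $\psi^2$. Hence the greedy output has $\sigma(x)=\psi(1)+o_P(1)$ and $\sqrt K\|x\|=1$.

Choose $\epsilon_m\to0$ so that $\mathcal S=\{\sigma(x)\le\psi(1)+\epsilon_m\}$ has probability tending to one. Since $K=o(m)$, we have $\delta\to0$, and Theorem 2 gives (iv). ∎

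**Remark 3** The limiting global minimum $\sqrt{z(2\alpha)}$ is at most $e^{-\alpha}$, whereas $\psi(1)\sim\ell/\sqrt{8\alpha}$ as $\alpha\to\infty$. For every fixed $\ell\in(0,1]$, runs of length $o(m)$ therefore miss the global minimum by a factor exponential in $\alpha$. This includes such runs of ALPA. Since $m$ rounds reveal $A$, the range $q=o(m)$ in which the loss of Theorem 2 is $\varepsilon_k+o(1)$ cannot be extended to $q=m$.

For $\ell=1$, parts (ii) and (iv) show that the best error after $k$ gradients, measured from $\psi(1)$, has exact order $1/k$. As $\psi(1)>0$, the lower bound of order $1/k$ also holds for the quadratic objective. The $1/k^2$ rate of smooth convex minimization thus fails for (10).

## 6 Conclusion

For Gaussian data of known law, every first-order run of length $o(m)$, and at most $n/4$, can be shortened to a number of products that depends only on the accuracy. This holds for every feasible set. For the residual norm, the exact worst-case loss after $k$ gradients is $2\sin\frac{\pi}{4k+6}$. For the whole vector $Ax$, the optimal order is $1/k$. In the portfolio model of Section 5, the value approached at this rate can lie far above the global minimum.

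We have not shown that the shortening can always be done in polynomial time. Extensions to non-Gaussian data and to unknown population parameters also remain open.
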